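\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\EE}{\mathbb E}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand*\diff{\mathop{}\!\mathrm{d}}
\newcommand{\Pheat}{\mathrm P}
\newcommand{\HH}{\mathrm H}

\title[A corrected improvement of Wu's inequality]{A corrected improvement of Wu's logarithmic Sobolev inequality for ultra-log-concave densities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

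\begin{abstract}
Aryan, L\'opez-Rivera, and Shenfeld stated a lower bound on the deficit in Wu's logarithmic Sobolev inequality for positive ultra-log-concave densities with respect to the Poisson measure. We show that this bound is false with the stated constant $1/2$. Under the same assumptions, we give a short elementary proof of the bound with constant $1-\log 2$, and we show that this constant is optimal.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

Let $\pi_T(k):=e^{-T}T^k/k!$ be the Poisson measure of intensity $T>0$ on $\N:=\{0,1,\ldots\}$. For this measure, the role of the Gaussian logarithmic Sobolev inequality is played by modified inequalities. These go back to Bobkov and Ledoux \cite{BL}, and Wu sharpened them as follows.

\begin{theorem}[Wu's inequality \cite{Wu}]
If $f:\N\to(0,\infty)$ satisfies $\int f\diff\pi_T=1$, then
\begin{equation}
\label{eq:Wu}
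\Ent_{\pi_T}[f]:=\int f\log f\diff\pi_T\le T\sum_{k=0}^\infty\left\{f(k+1)\log\frac{f(k+1)}{f(k)}-f(k+1)+f(k)\right\}\pi_T(k).
\end{equation}
\end{theorem}

The \emph{deficit} $\delta(f)$ is the right-hand side of \eqref{eq:Wu} minus the left-hand side. Aryan, L\'opez-Rivera, and Shenfeld \cite{ALS} studied it using the Poisson-F\"ollmer process of Klartag and Lehec \cite{KL}, in analogy with the Gaussian work of Eldan, Lehec, and Shenfeld \cite{ELS}. They considered densities $f$ which are \textbf{ultra-log-concave}:
\begin{equation}
\label{eq:ulc}
kf(k)^2\ge(k+1)f(k+1)f(k-1)\quad\text{for all }k\ge1.
\end{equation}
Write $\EE[\mu]$ for the mean of $\mu:=f\pi_T$, and set
\[
\phi(r):=r\log r-r+1,\qquad \Theta_c(z):=z^2\phi\left(\frac1{1+cz}\right).
\]
Their main result \cite[Theorem 1.2]{ALS} asserts that every positive ultra-log-concave density satisfies
\begin{equation}
\label{eq:claimed}
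\delta(f)\overset{?}{\ge}\frac{T^2}{2}\,\Theta_{\frac{f(0)}{f(1)}}\left(\frac{\EE[\mu]}{T}\right).
\end{equation}

This note set out to give a simpler proof of \eqref{eq:claimed}. That cannot be done at the stated strength, because \emph{inequality \eqref{eq:claimed} is false}. What we prove is the same inequality, for the same functions, with $1/2$ replaced by $1-\log2=0.3068\ldots$, and we show that no larger constant works.

\begin{theorem}[Corrected improvement under ultra-log-concavity]
\label{thm:main}
Let $T>0$, let $f:\N\to(0,\infty)$ be ultra-log-concave with $\int f\diff\pi_T=1$, and put $\mu:=f\pi_T$. Then
\begin{equation}
\label{eq:main}
\delta(f)\ge(1-\log2)\,T^2\,\Theta_{\frac{f(0)}{f(1)}}\left(\frac{\EE[\mu]}{T}\right).
\end{equation}
\end{theorem}

\begin{theorem}[Counterexample and optimality]
\label{thm:sharp}
Let $T>0$ and $s>1$. Let $f(k)$ be proportional to $(s^2/T)^k/k!$, with $\int f\diff\pi_T=1$, and put $\mu:=f\pi_T$. Then $f$ is ultra-log-concave, and for $s=100$,
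\[
\delta(f)<0.17<0.24<\frac{T^2}{2}\,\Theta_{\frac{f(0)}{f(1)}}\left(\frac{\EE[\mu]}{T}\right).
\]
Moreover, the ratio of the two sides of \eqref{eq:main} tends to $1$ as $s\to\infty$.
\end{theorem}

The argument for \eqref{eq:claimed} breaks at \cite[Lemma 3.6]{ALS}: the Poisson semigroup does not preserve ultra-log-concavity (Remark \ref{rem:error}). Our proof does not carry any pointwise concavity along the semigroup. We first bound the deficit in terms of the mean and variance of $X\sim\mu$, when the variance is smaller than the mean. Ultra-log-concavity is then needed only for two moment estimates, the main one being
\[
2\,\EE[X(X-1)]\Var(X)\le\EE[X]^3.
\]
The tools are one-variable calculus and the inequalities of Jensen, Cauchy--Schwarz, and Chebyshev. In particular, we need neither stochastic calculus nor Walkup's convolution theorem \cite{Walkup}.

\begin{remark}[Earlier work]
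The formula for the deficit in Proposition \ref{prop:identity} is \cite[Proposition 3.2]{ALS}, which is unaffected by the error. We reprove it by differentiating along thinning, as in Yu's proof of \eqref{eq:Wu} in \cite[Section III]{Yu}. The idea of bounding the deficit through the variance and a Cram\'er--Rao inequality comes from the Gaussian result \cite[Theorem 3]{ELS}, where the use of Cram\'er--Rao is credited to van Handel. Our Lemma \ref{lem:CR} is the usual Cram\'er--Rao argument, applied to the scaled Fisher information of \cite{KHJ}. The proof of the moment inequality is in the spirit of the differential-equation method for bounding ratios of Bessel functions; see, e.g., \cite{RS}.
\end{remark}

\subsection*{Organization of paper}
Section \ref{sec:thinning} sets up the notation and the thinned measures. Theorem \ref{thm:main} is proved in Section \ref{sec:proof}, and Theorem \ref{thm:sharp} in Section \ref{sec:sharp}. Section \ref{sec:gauss}, which is not used in the proofs, explains the constant $1-\log2$ in Gaussian terms.

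\section{The thinning interpolation}
\label{sec:thinning}

\subsection{Preliminaries}
Throughout, $\mu=f\pi_T$ is a probability measure such that $f>0$ and $f(k+1)/f(k)$ is bounded. The boundedness is automatic under \eqref{eq:ulc}, and it makes all the series below absolutely convergent. For $X\sim\mu$ we write
\[
m:=\EE[X],\qquad q:=\EE[X(X-1)],\qquad V:=\Var(X),\qquad d:=m-V=m^2-q.
\]
The numbers $m,q,V$ are positive since $\mu$ has full support. Put $g(k):=k!\,\mu(k)=e^{-T}T^kf(k)$. When \eqref{eq:Wu} is written in terms of $g$, both sides contain the term $T-m\log T$. Cancelling it gives
\begin{equation}
\label{eq:deficit}
\delta(f)=\sum_{k=0}^\infty\frac{g(k+1)}{k!}\log\frac{g(k+1)}{g(k)}-m-\sum_{k=0}^\infty\frac{g(k)}{k!}\log g(k).
\end{equation}
Next let
\[
a_k:=(k+1)^2\,\frac{\mu(k+1)}{\mu(k)}=T(k+1)\frac{f(k+1)}{f(k)}.
\]
Condition \eqref{eq:ulc} says exactly that $(a_k)$ is non-increasing, and
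\begin{equation}
\label{eq:target}
T^2\,\Theta_{\frac{f(0)}{f(1)}}\left(\frac{m}{T}\right)=m^2\phi\left(\frac{a_0}{a_0+m}\right).
\end{equation}
Thus $T$ plays no further role.

\subsection{The thinned measures}
For $t\in[0,1]$ and $k\in\N$ define
\[
p_t(k):=\sum_{n=0}^\infty g(k+n)\frac{(1-t)^n}{n!},\qquad \mu_t(k):=\frac{t^k}{k!}\,p_t(k),\qquad\lambda_t(k):=\frac{p_t(k+1)}{p_t(k)}.
\]
Then $p_1=g$ and $\partial_tp_t(k)=-p_t(k+1)$. By the binomial theorem,
\[
\sum_{k=0}^\infty\frac{t^k}{k!}\,p_t(k+j)=\sum_{n=0}^\infty\frac{g(n+j)}{n!},
\]
which equals $1,m,q$ for $j=0,1,2$ respectively. In particular $\mu_t$ is a probability measure, known as the $t$-thinning of $\mu$. Let $X_t\sim\mu_t$, and abbreviate $\Lambda_t:=\lambda_t(X_t)$ and $\Lambda_t^+:=\lambda_t(X_t+1)$. The same three sums give
\begin{equation}
\label{eq:moments}
\begin{gathered}
\EE[\Lambda_t]=m,\qquad\EE[\Lambda_t\Lambda_t^+]=q,\\
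\EE[X_t]=tm,\qquad\EE[X_t\Lambda_t]=tq,\qquad\EE[X_t(X_t-1)]=t^2q.
\end{gathered}
\end{equation}

\begin{lemma}
\label{lem:CR}
For $t\in(0,1]$ we have $\displaystyle\EE[\Lambda_t^2]\ge q+\frac{md}{m-td}$.
\end{lemma}

\begin{proof}
By \eqref{eq:moments}, $\Cov(X_t,\Lambda_t)=-td$ and $\Var(X_t)=t(m-td)>0$. Hence, by Cauchy--Schwarz,
\[
\EE[\Lambda_t^2]=m^2+\Var(\Lambda_t)\ge q+d+\frac{td^2}{m-td}=q+\frac{md}{m-td}.\qedhere
\]
\end{proof}

\section{The corrected improvement of Wu's inequality}
\label{sec:proof}

\subsection{A formula for the deficit}

\begin{proposition}
\label{prop:identity}
If $f$ is a positive density with $f(k+1)/f(k)$ bounded, then
\[
\delta(f)=\int_0^1t\,\EE\left[\Lambda_t^2\,\phi\left(\frac{\Lambda_t^+}{\Lambda_t}\right)\right]\diff t.
\]
\end{proposition}

\begin{proof}
We differentiate $h(t):=\sum_k\frac{t^k}{k!}p_t(k)\log p_t(k)$ twice, using the rule
\[
\frac{\diff}{\diff t}\sum_{k=0}^\infty\frac{t^k}{k!}\,u_t(k)=\sum_{k=0}^\infty\frac{t^k}{k!}\bigl\{\partial_tu_t(k)+u_t(k+1)\bigr\}
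\]
and the relation $\partial_t\log\lambda_t(k)=\lambda_t(k)-\lambda_t(k+1)$. This gives
\begin{align*}
h'(t)&=\sum_{k=0}^\infty\frac{t^k}{k!}\,p_t(k+1)\log\lambda_t(k)-m,\\
h''(t)&=\sum_{k=0}^\infty\frac{t^k}{k!}\left\{p_t(k+2)\log\frac{\lambda_t(k+1)}{\lambda_t(k)}+p_t(k+1)\bigl(\lambda_t(k)-\lambda_t(k+1)\bigr)\right\}\\
&=\EE\left[\Lambda_t^2\,\phi\left(\Lambda_t^+/\Lambda_t\right)\right].
\end{align*}
To justify the termwise differentiation, choose $A$ with $g(k+1)\le Ag(k)$ for all $k$. Then $\lambda_t\le A$ and $p_t(k)\le A^k$. Since $|x\log x|\le1+x^2$, in both applications of the rule $u_t(k)$ and $\partial_tu_t(k)$ grow at most exponentially in $k$, uniformly in $t\in[0,1]$.

Finally, $h(0)=0$ because $p_0(0)=1$. So \eqref{eq:deficit} reads $\delta(f)=h'(1)-h(1)=\int_0^1t\,h''(t)\diff t$.
\end{proof}

\subsection{A bound in terms of the mean and the variance}
For $w\ge0$ let
\[
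L(w):=(q+w)\,\phi\left(\frac{q}{q+w}\right)=w-q\log\left(1+\frac wq\right)=w^2\int_0^1\frac{y\diff y}{q+wy}.
\]
The last expression shows that $L$ is increasing, and that $L(\sigma w)\ge\sigma^2L(w)$ for $\sigma\in[0,1]$.

\begin{proposition}
\label{prop:variance}
Let $f$ be a positive density with $f(k+1)/f(k)$ bounded, and suppose that $V<m$. Then, with $W:=\min\{m,\,md/V\}$,
\begin{equation}
\label{eq:variance}
\delta(f)\ge\int_0^1t\,L\left(\frac{md}{m-td}\right)\diff t\ge(1-\log2)\,L(W).
\end{equation}
\end{proposition}

\begin{proof}
Fix $t\in(0,1]$ and let $J:=\EE[\Lambda_t^2]$. Apply Jensen's inequality to the convex function $\phi$ with the weight $\Lambda_t^2/J$. By \eqref{eq:moments} and Lemma \ref{lem:CR},
\[
\EE\left[\Lambda_t^2\,\phi\left(\frac{\Lambda_t^+}{\Lambda_t}\right)\right]\ge J\,\phi\left(\frac qJ\right)=L(J-q)\ge L\left(\frac{md}{m-td}\right).
\]
Proposition \ref{prop:identity} now gives the first inequality. For the second, note that
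\[
\frac{m-td}{md}=\frac{V}{md}+\frac{1-t}{m}\le\frac{2-t}{W},\qquad\text{so}\qquad L\left(\frac{md}{m-td}\right)\ge\frac{L(W)}{(2-t)^2},
\]
and that $\int_0^1t(2-t)^{-2}\diff t=1-\log2$.
\end{proof}

\subsection{The ultra-log-concave case}
We will use Chebyshev's covariance inequality: if $u$ is bounded and non-increasing, then $\EE[Xu(X)]\le m\,\EE[u(X)]$. It follows by taking expectations in $(X-X')(u(X)-u(X'))\le0$, where $X'$ is an independent copy of $X$.

\begin{lemma}
\label{lem:moment}
If $f$ is a positive ultra-log-concave density, then $\EE[X^2]\le a_0$ and $2qV\le m^3$.
\end{lemma}

\begin{proof}
Since $a_k\mu(k)=(k+1)^2\mu(k+1)$, we have $\EE[X^2]=\EE[a_X]\le a_0$. By the same identity, Chebyshev's inequality with $u(k)=a_k/(k+1)$ and with $u(k)=a_k$ gives, respectively,
\begin{equation}
\label{eq:chebyshev}
q\le m^2\qquad\text{and}\qquad\EE[X^2(X-1)]\le m\,\EE[X^2].
\end{equation}

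For $\theta\in\R$, consider the probability measure proportional to $e^{\theta k}\mu(k)$. This tilt multiplies every $a_k$ by $e^\theta$, so \eqref{eq:chebyshev} holds for every $\theta$. Regard $m,q,V$ as functions of $\theta$. They are smooth because $\mu(k)\le a_0^k/(k!)^2$, and
\[
m'=V,\qquad q'=\EE[X^2(X-1)]-mq\le m\bigl(\EE[X^2]-q\bigr)=m^2.
\]
Define the positive functions
\[
r:=\frac q{m^2}\le1,\qquad v:=\frac Vm=1-m(1-r),\qquad N:=2rv=\frac{2qV}{m^3}.
\]
We must show that $N(0)\le1$. We have
\[
r'=\frac{q'}{m^2}-N\le1-N,\qquad v'=mr'-V(1-r)\le mr'.
\]
So wherever $N>1$, both $r'$ and $v'$ are negative, and hence $N'<0$. If $N(0)>1$, it follows that $N(\theta)\ge N(0)>1$ for all $\theta\le0$. But as $\theta\to-\infty$ we have $m\to0$ and
\[
r\to\frac{2\mu(0)\mu(2)}{\mu(1)^2}=\frac{a_1}{2a_0},
\]
so $N\to a_1/a_0\le1$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
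Let $b:=\EE[X^2]=q+m$. From $m^2=q+d$ and $V=m-d$ we get $bd-qV=m^3-2qV$. Lemma \ref{lem:moment} therefore says that
\begin{equation}
\label{eq:bd}
b\le a_0\qquad\text{and}\qquad bd\ge qV.
\end{equation}
In particular $d>0$, so Proposition \ref{prop:variance} applies. The number $W=\min\{m,md/V\}$ satisfies $W\ge d$, because $d\le m$ and $V\le m$. It also satisfies $W\ge mq/b$, because $q\le b$ and $d/V\ge q/b$. Hence
\[
q+W\ge m^2\qquad\text{and}\qquad\frac q{q+W}\le\frac b{b+m}\le\frac{a_0}{a_0+m}.
\]
Since $\phi$ is nonnegative and decreasing on $(0,1]$,
\[
\delta(f)\ge(1-\log2)(q+W)\,\phi\left(\frac q{q+W}\right)\ge(1-\log2)\,m^2\phi\left(\frac{a_0}{a_0+m}\right).
\]
By \eqref{eq:target}, this is \eqref{eq:main}.
\end{proof}

\begin{remark}
The original bound \eqref{eq:claimed} does hold under the additional assumption $2m^2+m\le a_0$. Indeed, the first inequality in \eqref{eq:variance} gives $\delta(f)\ge\frac12L(d)=\frac{m^2}{2}\phi\bigl(\frac{q}{q+d}\bigr)$. By \eqref{eq:bd} we have $d/q\ge m/(b+q)$, and this is at least $m/a_0$ because $b+q\le2m^2+m$.
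\end{remark}

\section{The counterexample and the optimal constant}
\label{sec:sharp}

The measures in Theorem \ref{thm:sharp} are
\[
\mu(k)=\frac1Z\,\frac{s^{2k}}{(k!)^2},\qquad Z:=\sum_{k=0}^\infty\frac{s^{2k}}{(k!)^2}=\frac1\pi\int_0^\pi e^{2s\cos\theta}\diff\theta,
\]
where the integral formula follows by expanding the exponential. They are Conway--Maxwell--Poisson distributions \cite[Section 2.4]{DG}, and they appear for a different purpose in \cite[Remark 3.11]{Kav}.

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Here $a_k=s^2$ for all $k$, so $f$ is ultra-log-concave and $\EE[X^2]=\EE[a_X]=s^2$.

\emph{The mean.} We have $m\le s$, and \eqref{eq:chebyshev} gives $m^2\ge q=s^2-m\ge s^2-s$. From $m^2+m\ge s^2$ we also get $m\ge s-\frac12$. By Lemma \ref{lem:moment},
\begin{equation}
\label{eq:mean}
s-m=\frac V{s+m}\le\frac{m^3}{2q(s+m)}\le\frac{s^2}{(s-1)(4s-1)}.
\end{equation}

\emph{The normalization.} The series for $Z$ gives $\partial_sZ=2mZ/s$. Using the integral formula and the substitution $x=\sin(\theta/2)$,
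\[
\frac{s+m}{2s}\,Z=\frac1\pi\int_0^\pi\frac{1+\cos\theta}{2}\,e^{2s\cos\theta}\diff\theta=\frac{2e^{2s}}{\pi}\int_0^1\sqrt{1-x^2}\,e^{-4sx^2}\diff x\le\frac{e^{2s}}{\sqrt{4\pi s}}.
\]
Since $s+m\ge2\sqrt{sm}$, it follows that
\begin{equation}
\label{eq:Z}
\log Z\le2s-\tfrac12\log(4\pi m).
\end{equation}

\emph{The deficit.} Inserting $g(k)=s^{2k}/(Z\,k!)$ into \eqref{eq:deficit} gives
\[
\delta(f)=\log Z-m+\EE[\log X!-X\log X],
\]
with $0\log0:=0$. Stirling's bound $k!\le\sqrt{2\pi k}\,(k/e)^ke^{1/(12k)}$, valid for $k\ge1$, implies
\[
\log k!-k\log k\le-k+\tfrac12\log\bigl(2\pi(k+1)\bigr),
\]
and this also holds for $k=0$. By the concavity of the logarithm, \eqref{eq:Z}, and \eqref{eq:mean},
\begin{equation}
\label{eq:upper}
\delta(f)\le2(s-m)-\frac{\log2}{2}+\frac12\log\frac{m+1}{m}\le\frac{2s^2}{(s-1)(4s-1)}-\frac{\log2}{2}+\frac1{2s-1}.
\end{equation}

\emph{Conclusion.} Since $\phi(1-\varepsilon)\ge\varepsilon^2/2$ for $\varepsilon\in[0,1)$, identity \eqref{eq:target} gives
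\begin{equation}
\label{eq:lower}
T^2\,\Theta_{\frac{f(0)}{f(1)}}\left(\frac mT\right)\ge\frac12\left(\frac{m^2}{s^2+m}\right)^2\ge\frac12\left(\frac{s-1}{s+1}\right)^2.
\end{equation}
At $s=100$, the right-hand side of \eqref{eq:upper} is less than $0.507-0.346+0.006<0.17$, while that of \eqref{eq:lower} is $9801/20402>0.48$. This proves the first assertion. As $s\to\infty$, these two right-hand sides tend to $(1-\log2)/2$ and $1/2$ respectively. Together with Theorem \ref{thm:main}, this proves the second.
\end{proof}

\begin{remark}
\label{rem:error}
According to \cite[Lemma 3.6]{ALS}, the semigroup $\Pheat_tf(k):=\sum_nf(k+n)\pi_t(n)$ preserves \eqref{eq:ulc}. However, the ultra-log-concave function $f(k)=1/k!$ has $e^t\,k!\,\Pheat_tf(k)=1+\frac t{k+1}+O(t^2)$, so
\[
\Pheat_tf(1)^2-2\,\Pheat_tf(2)\,\Pheat_tf(0)=-\frac t3+O(t^2),
\]
which is negative for small $t>0$. The proof of that lemma applies Walkup's theorem \cite{Walkup}, which concerns sequences supported on $\N$, to the reflected sequence $k\mapsto\pi_t(-k)$.
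\end{remark}

\begin{remark}
The counterexample also affects \cite[Theorem 1.2]{Kav}, which relies on \cite{ALS}. With $\HH$ denoting relative entropy, that statement bounds $t\,\HH(\mu|\pi_T)-\HH(\mu_t|\pi_{tT})$ from below by $t(1-t)$ times the right-hand side of \eqref{eq:claimed}. This difference equals $t\,h(1)-h(t)$, with $h$ as in the proof of Proposition \ref{prop:identity}. Dividing by $1-t$ and letting $t\uparrow1$ would therefore give \eqref{eq:claimed}.
\end{remark}

\section{Relation to the Gaussian setting}
\label{sec:gauss}

By \cite[Theorem 3]{ELS}, a probability measure on $\R$ with variance $v<1$ has deficit at least
\begin{equation}
\label{eq:gauss}
\frac12\left(\frac1v-1+\log v\right)
\end{equation}
in the Gaussian logarithmic Sobolev inequality, with equality for Gaussian measures. Proposition \ref{prop:variance} is a Poisson counterpart of this bound. Indeed, if $m\to\infty$ and $V/m\to v\in(0,1)$, then the integral in \eqref{eq:variance} converges to
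\[
\frac12\int_0^1\frac{t\,(1-v)^2}{(1-t(1-v))^2}\diff t,
\]
which equals \eqref{eq:gauss}.

For ultra-log-concave densities with $m>1$, Lemma \ref{lem:moment} and $q\ge m^2-m$ give $V/m\le\frac{m}{2(m-1)}$. So for large $m$ the variance is at most about half the Poisson variance. At $v=\frac12$ the value of \eqref{eq:gauss} is $(1-\log2)/2$, whereas for the measures of Section \ref{sec:sharp} the bound \eqref{eq:claimed} would require a limiting deficit of at least $1/4$. The optimal constant in Theorem \ref{thm:main} is thus twice the deficit of a Gaussian measure of variance $1/2$.

\end{document}
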